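\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.5in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\rint}{\operatorname{int}}
\newcommand{\osc}{\operatorname{osc}}

\title{A Short Proof of the Holonomic Gossip Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted gossip process, adjacent agents meet in pairs, and each replaces its state by a weighted average of the two states. Chen, Belabbas and Liu proved that the limit does not depend on the order of the meetings exactly when the weights are holonomic, and they gave an explicit rate of convergence. In this paper, we give a short, self-contained proof of their theorem, including the rate. The convergence analysis consists of one induction on indicator vectors. It needs no lower bound on the entries of matrix products, no scrambling matrices and no coefficient of ergodicity. The induction also improves the rate, removing a factor $\lfloor n/2\rfloor$ from the time scale, where $n$ is the number of agents.
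\end{abstract}

\section{Introduction}

Repeated averaging is a classical way for $n$ agents to come to an agreement~\cite{degroot}. In a {\em gossip process}, the averaging takes place along one edge of a graph at a time~\cite{boyd}. If the two agents always move to their midpoint, then the sum of the states is conserved, and this determines the value agreed upon. In a {\em weighted} gossip process, the two agents use weights of their own. There may then be no conserved average, and the outcome may vary with the schedule of edges.

Three questions arise: (1) When do all schedules lead to the same limit? (2) What is that limit? (3) How fast is it approached? Chen, Belabbas and Liu~\cite{CBL} answered all three. Their main theorem, restated as Theorem~\ref{th:main} below, says that a common limit exists if and only if the weights satisfy a cycle condition called {\em holonomy}, and it bounds the rate of convergence.

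The proof in~\cite{CBL} has several stages. An induction on supports bounds from below the nonzero entries of every product of update matrices. A theorem on compositions of graphs~\cite{CMA} shows that a product becomes scrambling once the schedule has connected the agents $\lfloor n/2\rfloor$ times. These two facts bound a coefficient of ergodicity, and convergence follows from an inequality of Hajnal~\cite{hajnal} and a criterion of Chatterjee and Seneta~\cite{CS}. For the necessity of holonomy, two spanning trees with different limits are constructed, and the convergence result is applied to each.

The proof given here uses none of these stages. Suppose that the agents of a set $U$ hold the value $1$ and the others hold $0$. Nothing moves until an edge joins $U$ to its complement. The state then becomes a mixture of the indicator vector of a smaller set and of some point of the unit cube. By convexity, that point is no worse than the indicator vector of some set of at most $n/2$ agents. An induction turns this observation into a rate (Proposition~\ref{prop:decay}), which is better than the original one. Necessity follows by placing one extra edge at the front of a schedule.

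We know of no other proof of the full theorem. The later paper~\cite{BBB} extends holonomy to vector-valued states and studies limit sets along a special class of schedules. Convergence alone is covered by general results on bidirectional averaging~\cite{lorenz,HT}; see~\cite{OM} for a recent discussion of rates through seminorms and scrambling products. Quadratic Lyapunov functions give good rates for doubly stochastic and reversible systems~\cite{NOOT,CK}. In the present setting their constants involve the limiting weights, so they do not directly give the bound of~\cite{CBL}.

Several ingredients of our argument come from earlier work. Holonomy is Kolmogorov's criterion for reversibility~\cite[Section~1.5]{kelly}, so Lemma~\ref{lem:balance} is classical. Waiting for the first edge across a cut is a standard device, used for instance in~\cite{NOOT}. The reduction of the cube to indicator vectors, and the symmetry under complements, appear in~\cite[Section~2.1]{CB}. Viewing the image of an indicator vector as a mixture of indicator vectors is the idea behind evolving sets~\cite{MP}. Geometric weights, attached to sorted states, are used in~\cite{HT,chazelle2}. The exponent $\lfloor n/2\rfloor$ in our rate also occurs in a continuous-time estimate of Martin and Girard~\cite{MG} and in lower bounds of Chazelle~\cite{chazelle1}. Our contribution is the induction that combines these ideas.

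Section~\ref{sec:results} recalls the setting and states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:end} concludes.

\medskip
\noindent
{\bf Notations and conventions.}
Throughout, $G=(V,E)$ is a simple, connected, undirected graph with nodes $v_1,\ldots,v_n$, where $n\ge2$. A {\em string} of a sequence is a block of consecutive terms. Strings are {\em disjoint} if they occupy disjoint sets of positions.

The indicator vector of $U\subseteq V$ is $\bfo_U\in\R^n$, and $\bfo:=\bfo_V$. A nonnegative square matrix $P$ is {\em stochastic} if $P\bfo=\bfo$. We write $\rint\Delta^{n-1}$ for the set of probability vectors with $n$ positive entries. For a vector $x$ and an $n\times n$ matrix $P$, we use the seminorms
$$
\osc(x):=\max_i x_i-\min_i x_i
\qquad\mbox{and}\qquad
\|P\|_S:=\max_{v\in V}\,\osc(P\bfo_{\{v\}}).
$$
The latter, the largest oscillation of a column, is the seminorm used in~\cite{CBL}.

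\section{Main Results}\label{sec:results}

\subsection{Local stochastic matrices and holonomy}

The definitions in this subsection are those of~\cite{CBL}. Each edge $e=(v_i,v_j)$ carries two weights $a_{ij},a_{ji}\in(0,1)$. Its {\bf local stochastic matrix} $A_e$ acts on $x\in\R^n$ by
$$
(A_ex)_i=(1-a_{ij})x_i+a_{ij}x_j,\qquad
(A_ex)_j=a_{ji}x_i+(1-a_{ji})x_j,
$$
and leaves the other entries of $x$ unchanged.

For a sequence of edges $\gamma=e_1e_2\cdots$, set $P_\gamma(t:0):=A_{e_t}\cdots A_{e_1}$, the empty product being $I$. If $\gamma$ is finite, $P_\gamma$ denotes the whole product. If $\gamma$ is infinite, $P_\gamma$ denotes $\lim_{t\to\infty}P_\gamma(t:0)$, when the limit exists.

\begin{Definition}[Spanning sequence]
We call a finite sequence of edges {\bf spanning} when it includes all the edges of some spanning tree of $G$. We call an infinite one {\bf spanning} when it contains infinitely many disjoint finite spanning strings, and {\bf $m$-spanning} when all its strings of length $m$ are spanning.
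\end{Definition}

For adjacent nodes $v_i$ and $v_j$, put $r_{ij}:=a_{ij}/a_{ji}$. For a walk $w=v_{i_1}\cdots v_{i_k}$, put $R_w:=r_{i_1i_2}\cdots r_{i_{k-1}i_k}$.

\begin{Definition}[Holonomy]
The matrices $A_e$ are {\bf holonomic} for $G$ when $R_C=1$ for every cycle $C$ of length at least $3$, traversed in either direction.
\end{Definition}

\subsection{Statement of the results}

Let $a$ be the smallest nonzero entry of the matrices $A_e$, $e\in E$. Thus
\begin{equation}\label{eq:a}
a\le a_{ij}\le 1-a\quad\mbox{for all adjacent } v_i,v_j,
\end{equation}
and in particular $a\le 1/2$. Set $\epsilon:=a^{n-1}$ and $h:=\lfloor n/2\rfloor$.

\begin{Theorem}[{\cite[Theorem~1]{CBL}}]\label{th:main}
For any local stochastic matrices on $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] There is a unique $p\in\rint\Delta^{n-1}$ with $P_\gamma=\bfo p^\top$ for all infinite spanning sequences $\gamma$.
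\item[(ii)] The matrices $A_e$ are holonomic for $G$.
\end{enumerate}
When these conditions hold and $\gamma$ is $m$-spanning, we have, for all $t\ge0$,
\begin{equation}\label{eq:rate}
\|P_\gamma(t:0)\|_S\le(1-\epsilon)^{\frac{t}{mh}-1}.
\end{equation}
\end{Theorem}

Our proof gives more than~\eqref{eq:rate}. Define
$$
c_0:=0,\qquad c_k:=1+a+\cdots+a^{k-1}\quad(k\ge1),\qquad \delta:=a^h/c_h .
$$
Since $c_h\le h\le 2^{h-1}\le a^{1-h}$, we have $1>\delta\ge a^{2h-1}\ge\epsilon$.

\begin{Theorem}\label{th:decay}
Let the local stochastic matrices be arbitrary, holonomic or not. If a finite sequence $\gamma$ contains $\ell$ disjoint spanning strings, then
$$
\|P_\gamma\|_S\le(1-\delta)^\ell .
$$
\end{Theorem}

\begin{Remark}
The bound~\eqref{eq:rate} gains a factor $1-a^{n-1}$ for every $\lfloor n/2\rfloor$ spanning strings. Since $c_h<2$, Theorem~\ref{th:decay} gains a factor smaller than $1-\frac12a^{\lfloor n/2\rfloor}$ for every single one.
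\end{Remark}

The two companion theorems of~\cite{CBL}, which describe the limit and the weights that produce it, come with the proof.

\begin{Corollary}[\cite{CBL}]\label{cor:limit}
The vector $p$ of Theorem~\ref{th:main} satisfies $p_j=R_w\,p_i$ for every walk $w$ from $v_i$ to $v_j$. For each $p\in\rint\Delta^{n-1}$, the holonomic weights with limit $\bfo p^\top$ form an $|E|$-dimensional open box, that is, a product of $|E|$ nonempty bounded open segments.
\end{Corollary}

\section{Analysis and Proofs of Theorems}\label{sec:proofs}

\subsection{Holonomy and detailed balance}

Let $e=(v_i,v_j)$ and $p\in\rint\Delta^{n-1}$. The row vector $p^\top A_e-p^\top$ has entries $\pm(p_ia_{ij}-p_ja_{ji})$ at the two ends of $e$, and zeros elsewhere. Hence
\begin{equation}\label{eq:balance}
p^\top A_e=p^\top
\quad\Longleftrightarrow\quad p_ia_{ij}=p_ja_{ji}
\quad\Longleftrightarrow\quad r_{ij}=p_j/p_i .
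\end{equation}
We call $p\in\rint\Delta^{n-1}$ {\em balanced} if these relations hold on every edge.

\begin{Lemma}[Kolmogorov's criterion]\label{lem:balance}
A balanced vector exists if and only if the matrices $A_e$ are holonomic for $G$.
\end{Lemma}

\begin{proof}
If $p$ is balanced, then $R_C$ telescopes to $1$ on every cycle $C$. Conversely, assume holonomy. Fix a spanning tree and, working outward from a root and then normalizing, choose $p\in\rint\Delta^{n-1}$ with $r_{ij}=p_j/p_i$ on the tree edges. Any other edge $(v_i,v_j)$, followed by the tree path from $v_j$ to $v_i$, is a cycle $C$ of length at least $3$. Thus $1=R_C=r_{ij}\,p_i/p_j$, and $p$ is balanced.
\end{proof}

\subsection{Indicator vectors and proof of Theorem~\ref{th:decay}}

Since $c_1=1$, Theorem~\ref{th:decay} is the case $|U|=1$ of the following statement.

\begin{Proposition}\label{prop:decay}
If a finite sequence $\gamma$ contains $\ell$ disjoint spanning strings, then for every $U\subseteq V$ with $|U|\le h$,
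$$
\osc(P_\gamma\bfo_U)\le(1-\delta)^\ell\,c_{|U|}.
$$
\end{Proposition}

\begin{proof}
The claim is trivial for $U=\emptyset$, so let $k:=|U|\ge1$. We use induction on $\ell$. The case $\ell=0$ holds because $P_\gamma\bfo_U\in[0,1]^n$ and $c_k\ge1$.

Let $\ell\ge1$. Since $\emptyset\ne U\ne V$, every spanning string has an edge $(v_i,v_j)$ with $v_i\in U$ and $v_j\notin U$. Let $e=(v_i,v_j)$ be the first such edge in $\gamma$, and let $\gamma'$ be the part of $\gamma$ after it. Then $\gamma'$ contains $\ell-1$ disjoint spanning strings. The edges before $e$ leave $\bfo_U$ unchanged, so
$$
\osc(P_\gamma\bfo_U)=f(A_e\bfo_U),\qquad\mbox{where } f(x):=\osc(P_{\gamma'}x).
$$
The vector $A_e\bfo_U$ agrees with $\bfo_U$ except at $v_i$ and $v_j$. There, its entries $1-a_{ij}$ and $a_{ji}$ lie in $[0,1-a]$ by~\eqref{eq:a}. Hence
$$
A_e\bfo_U=a\,\bfo_{U\setminus\{v_i\}}+(1-a)\,y\qquad\mbox{for some } y\in[0,1]^n .
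$$
The function $f$ is convex, so its maximum on $[0,1]^n$ is attained at a vertex $\bfo_W$. Since $f(\bfo-x)=f(x)$, we may take $|W|\le h$. By convexity and the induction hypothesis for $\gamma'$,
\begin{align*}
f(A_e\bfo_U)
&\le a\,f(\bfo_{U\setminus\{v_i\}})+(1-a)\,f(\bfo_W)\\
&\le(1-\delta)^{\ell-1}\big(a\,c_{k-1}+(1-a)\,c_h\big).
\end{align*}
Finally, $a\,c_{k-1}+(1-a)\,c_h=(c_k-1)+(1-a^h)=c_k-\delta c_h\le(1-\delta)\,c_k$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:limit}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We show that, for $p\in\rint\Delta^{n-1}$,
\begin{equation}\label{eq:equiv}
p\mbox{ is balanced}
\quad\Longleftrightarrow\quad
P_\gamma=\bfo p^\top\mbox{ for all infinite spanning }\gamma .
\end{equation}
Infinite spanning sequences exist because $G$ is connected, so at most one $p$ has the property on the right. The equivalence of (i) and (ii) thus follows from~\eqref{eq:equiv} and Lemma~\ref{lem:balance}.

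Let $p$ be balanced and let $\gamma$ be an infinite spanning sequence. Then $p^\top P_\gamma(t:0)=p^\top$, so $p_j$ is a weighted average of the entries in column $j$ of $P_\gamma(t:0)$. Every entry of that column is therefore within $\|P_\gamma(t:0)\|_S$ of $p_j$. This quantity tends to $0$ by Theorem~\ref{th:decay}, so $P_\gamma=\bfo p^\top$.

Conversely, assume the right side of~\eqref{eq:equiv}. Take an infinite spanning sequence $\gamma$ and any edge $e$. The sequence $e\gamma$, with $e$ placed in front, is also spanning, so
$$
\bfo p^\top=P_{e\gamma}=P_\gamma A_e=\bfo p^\top A_e .
$$
Thus $p$ is balanced.

Lastly, the first $t$ edges of an $m$-spanning sequence $\gamma$ contain $\lfloor t/m\rfloor$ disjoint spanning strings. Since $\delta\ge\epsilon$ and $\lfloor t/m\rfloor\ge\frac{t}{mh}-1$, Theorem~\ref{th:decay} gives
\[
\|P_\gamma(t:0)\|_S\le(1-\epsilon)^{\lfloor t/m\rfloor}\le(1-\epsilon)^{\frac{t}{mh}-1}.\qedhere
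\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
By~\eqref{eq:equiv} and Lemma~\ref{lem:balance}, the weights are holonomic with limit $\bfo p^\top$ exactly when $p$ is balanced. In that case $R_w$ telescopes to $p_j/p_i$. For a fixed $p$, condition~\eqref{eq:balance} says that, independently on each edge, the pair $(a_{ij},a_{ji})$ lies on the open segment $\{(s/p_i,\,s/p_j)\mid 0<s<\min(p_i,p_j)\}$.
\end{proof}

\section{Conclusions}\label{sec:end}

We have proved the theorem of Chen, Belabbas and Liu from one estimate on indicator vectors. The proof separates two matters. Disagreement decays for all weights, at a rate controlled by the smallest weight and the number of agents. Holonomy serves only to supply a conserved average, which identifies the limit. It would be interesting to know whether a similar induction gives rates for the vector-valued processes of~\cite{BBB}, where the local blocks may contain zeros.

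\end{document}
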